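\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bm}{B_{\max}}

\begin{document}
\title{\bf Reaching a Quantum Majority: Master Equations that Generate Schur Sampling and Purification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Swap-based quantum consensus leaves every node of a network with the average of the initial reduced states, which is in general mixed. We give a pairwise, basis-independent master equation that extracts the spectrum and the principal eigenvector of this average. Each of $n$ nodes receives a system of dimension $q$ and has a memory of $q$ qubits. On every connected graph and for every input, entangled or not, the evolution converges to unitary Schur sampling. Each node ends with at most one column of the Young diagram, and together the columns encode the quantum average without loss. Up to their order, the columns are formed within $O(\log n)$ meeting times of two random walkers, uniformly in $q$. For product inputs whose average has a gap $\delta$ between its two largest eigenvalues, a fraction of order $\delta$ of the nodes obtain flagged approximate copies of the principal eigenvector. For fixed $q$ and $\delta$, their fidelity is within $e^{-\Omega(n)}$ of that of the best centralized channel that is independent of the basis and of the node labels. This fidelity is reached, to any inverse polynomial accuracy, in time $O(q^2\delta^{-1}\log n)$ on the complete graph with unit rate per node. On a regular graph with swap connectivity $\gamma$ and a suitably chosen interaction rate, the time is $O(q^2\delta^{-1}\gamma^{-1}\log^2 n)$.
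\end{abstract}

\section{Introduction}
A network whose nodes talk only to their neighbors can compute averages, majorities and rankings without a coordinator. For classical votes this takes a memory that does not grow with the network, and the speed is governed by random walks on the interaction graph \cite{DV,SSG}. When the data are unknown quantum states, a node can neither read nor copy its input. It is then much less clear which global quantities the network can extract.

Quantum consensus gives one answer. Mazzarella, Sarlette and Ticozzi \cite{MST} showed that random swaps between neighbors symmetrize the network state. Shi, Dong, Petersen and Johansson \cite{SDPJ} formulated this as a master equation and reduced it to classical consensus on an induced graph. Its rate is the algebraic connectivity of the interaction graph \cite{CLR,Jaf}. In the limit every node holds the average $\bar\rho$ of the initial reduced states. So if most nodes start with the same pure state and the others are corrupted, all nodes end up corrupted. The paper \cite{SDPJ} closes by asking for algorithms that reach other consensus states. Purity-increasing algorithms were found by Ticozzi \cite{Tic}, and a consensus on the excitation number is studied in \cite{Nov}. Both refer to a basis fixed in advance.

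A processor that holds all $n$ inputs can do much better. It can estimate the spectrum of $\bar\rho$ \cite{KW,OW} and prepare its principal eigenvector with infidelity $O(1/n)$. The latter task is known as purification \cite{CEM,Li} or quantum majority vote \cite{Buh}. The optimal procedures begin with unitary Schur sampling \cite{MT}, a collective operation on all inputs whose usual circuits pass the inputs one at a time through a growing register \cite{BCH}. The closest earlier work is that of Brahmachari, Hulse, Pfister and Marvian \cite{BHPM}. For qubits, and when any two of them can be paired, they showed that $O(n\log n)$ random SWAP tests perform Schur sampling if detected singlets are set aside. This rule does not carry over to $q>2$, where an antisymmetric pair still holds information.

We show that a network of anonymous nodes with bounded memory can match the central processor, in every dimension and on every connected graph. The results are the following.
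\begin{itemize}
\item One two-node operation, the \emph{column test}, is added to the swap master equation. The resulting evolution converges exactly to Schur sampling for every input. The columns form at a rate that does not depend on $q$ (Theorem \ref{t:limit}).
\item The part of the output that belongs to the $k$ largest eigenvalues forms at a rate proportional to the $k$-th spectral gap, however degenerate the rest of the spectrum is. This holds on the complete graph, and on any graph if tests are slow enough compared with swaps. For arbitrary rates there is a similar bound in terms of the smallest gap, which covers qubits completely (Theorem \ref{t:speed}).
\item For product inputs, not necessarily identical, the principal eigenvector and the other gapped leading eigenspaces are delivered with the optimal fidelity up to an exponentially small term (Theorem \ref{t:opt}). For fixed $q$ and gap, random matchings approach this fidelity in $O(\log n)$ parallel rounds. With $O(\log n)$ registers per node, every node receives the eigenvector with infidelity $O(1/n)$ (Corollary \ref{c:all}).
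\end{itemize}

For $q=2$ the column test is essentially the SWAP test of \cite{BHPM}, and we do not improve their count of tests. For general $q$ it is a quantum counterpart of the union--intersection rule for classical voting \cite{SSG}. The main tool is an operator inequality (Lemma \ref{l:key}) that turns a global mismatch between two Young diagrams into a lower bound on local reaction probabilities.

Section \ref{s:pre} collects background. Section \ref{s:model} defines the master equation and the objectives. Section \ref{s:conv} treats convergence, Section \ref{s:maj} treats accuracy, and Section \ref{s:end} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{s:pre}
\subsection{Graphs and Stirring}
Let $\mathsf G=(\mathsf V,\mathsf E)$ be a connected graph on $n\ge3$ nodes. For edge weights $w_e\ge0$, let $\gamma(w)$ be the second smallest eigenvalue of the weighted Laplacian. In the \emph{stirring process} each node carries one token, and the tokens at the ends of $e$ are exchanged at rate $w_e$. The unordered position of two tokens is a Markov chain with a symmetric generator $-L_2(w)$. For qubits, $L_2(w)$ is the Laplacian of one component of the induced graph of \cite{SDPJ}. Its spectral gap equals $\gamma(w)$ \cite{CLR}, so the entries of $e^{-tL_2(w)}$ are within $e^{-\gamma(w)t}$ of $1/\binom n2$. Hence
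\begin{equation}\label{e:mix}
\text{all entries of } e^{-tL_2(w)} \text{ are at least } \frac1{n(n-1)}\quad\text{for } t\ge\tau(w):=\frac{2\ln n}{\gamma(w)} .
\end{equation}

\subsection{Representations of the Unitary Group}
Let $\mathcal H=\mathbb C^q$ with $q\ge2$. The irreducible representations $V_\lambda$ of $U(q)$ are indexed by non-increasing vectors $\lambda\in\mathbb Z^q$. A nonnegative $\lambda$ is drawn as a Young diagram with rows $\lambda_i$. We write
$$
[k]=\{1,\dots,k\},\qquad \lambda_{\le k}=\lambda_1+\dots+\lambda_k,\qquad g_k=\lambda_k-\lambda_{k+1},
$$
and $\epsilon_I$ for the indicator vector of $I\subseteq[q]$. The exterior power $\Lambda^k=\Lambda^k\mathcal H=V_{\epsilon_{[k]}}$ is a single column of height $k$. The Lie algebra action of a $q\times q$ matrix $A$ is denoted by $\Gamma(A)$. Fix Hermitian matrices $A_1,\dots,A_{q^2}$ that are orthonormal in the trace inner product. They satisfy $\sum_mA_m^2=qI$. We use four standard facts \cite{GW}.
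\begin{itemize}
\item[(R1)] If $A$ is Hermitian with eigenvalues $a_1\ge\dots\ge a_q$, the largest eigenvalue of $\Gamma(A)$ on $V_\lambda$ is $\sum_ia_i\lambda_i$.
\item[(R2)] On $V_\lambda$, the Casimir operator $\sum_m\Gamma(A_m)^2$ equals $C(\lambda)=\sum_i\lambda_i(\lambda_i+q+1-2i)$. On $\Lambda^k$ it equals $\kappa_k=k(q+1-k)$.
\item[(R3)] $\Lambda^k\otimes V_\nu=\bigoplus_IV_{\nu+\epsilon_I}$ and $(\Lambda^k)^*\otimes V_\lambda=\bigoplus_IV_{\lambda-\epsilon_I}$. The sums run over the $k$-element sets $I$ for which the index is non-increasing.
\item[(R4)] For heights $h=(h_1,\dots,h_n)$, let $\mu_j=\#\{x:h_x\ge j\}$. Then $\bigotimes_x\Lambda^{h_x}$ contains $V_\mu$ exactly once. This \emph{Cartan component} is generated by the product of the highest weight vectors. In it, any two factors lie in their own Cartan component.
\end{itemize}
By (R2), the operator $\sum_m\Gamma(A_m)\otimes\Gamma(A_m)$ acts on $V_\lambda\subseteq\Lambda^k\otimes V_{\lambda-\epsilon_I}$ as the scalar
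\begin{equation}\label{e:t}
t(\lambda,I)=\tfrac12\big(C(\lambda)-C(\lambda-\epsilon_I)-\kappa_k\big)=\sum_{i\in I}(\lambda_i-i)+\binom k2 .
\end{equation}
Since $\lambda_i-i$ is strictly decreasing,
\begin{equation}\label{e:tmax}
t(\lambda,[k])=\lambda_{\le k}-k,\qquad t(\lambda,I)\le t(\lambda,[k])-g_k-1\quad\text{for } I\ne[k].
\end{equation}
Let $\mathcal C_{\lambda,I}$ be the channel that embeds $V_\lambda$ in $\Lambda^k\otimes V_{\lambda-\epsilon_I}$ and discards the second factor.

\subsection{The Quantum Average and Schur Sampling}
A unitary representation of $U(q)$ decomposes as $\bigoplus_\lambda V_\lambda\otimes M_\lambda$. We call $\lambda$ the \emph{type} and write $\Pi_\lambda$ for the projector onto the corresponding summand. For an operator $X$, put $X_\lambda=\tr_{M_\lambda}(\Pi_\lambda X\Pi_\lambda)$. A channel whose Kraus operators commute with $U(q)$ acts only on the spaces $M_\lambda$, so it leaves every $X_\lambda$ unchanged.

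Let $U_\pi$ permute the tensor factors according to $\pi$. By Schur--Weyl duality, the quantum average of a state $\rho$ on $\mathcal H^{\otimes n}$ is
$$
\mathscr P_*(\rho)=\frac1{n!}\sum_\pi U_\pi\rho U_\pi^\dagger=\bigoplus_\lambda\rho_\lambda\otimes\frac{I}{\dim M_\lambda}.
$$
The channel $\rho\mapsto\bigoplus_\lambda\rho_\lambda$ is \emph{unitary Schur sampling}. It retains exactly the information in $\mathscr P_*(\rho)$.

We also use the gentle measurement lemma \cite{Wilde}: for a state $\rho$ and a projector $Q$,
\begin{equation}\label{e:gentle}
\|\rho-Q\rho Q\|_1\le2\sqrt{\tr\rho(I-Q)} .
\end{equation}

\section{The Quantum Majority Master Equation}\label{s:model}
\subsection{Registers and Column Tests}
Each node has the register $\mathcal F=\bigoplus_{k=0}^q\Lambda^k$, of dimension $2^q$. Its input is placed in $\Lambda^1=\mathcal H$. A node $x$ whose state lies in $\Lambda^k$ has \emph{height} $h_x=k$. For $a\ge b$, (R3) gives
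\begin{equation}\label{e:pieri}
\Lambda^a\otimes\Lambda^b=\bigoplus_{s=0}^{\min(b,\,q-a)}V_{\epsilon_{[a+s]}+\epsilon_{[b-s]}} .
\end{equation}

\begin{definition}
The column test $\mathcal T_e$ on an edge $e$ is the following channel on its two registers.
\begin{enumerate}
\item Measure the heights $a\ge b$ and the index $s$ in \eqref{e:pieri}.
\item Map the summand found onto the Cartan component of $\Lambda^{a+s}\otimes\Lambda^{b-s}$ by a unitary that commutes with $U(q)$.
\item Exchange the two registers with probability $1/2$.
\end{enumerate}
\end{definition}
The unitary in step 2 is unique up to a phase, so the channel is well defined. It moves $s$ boxes from the shorter column to the taller one. Its Kraus operators commute with $U(q)$, and it treats the two nodes alike.

\subsection{Dynamics}
Given swap rates $\alpha_e\ge0$ and test rates $\beta_e>0$, consider
\begin{equation}\label{e:me}
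\frac{d\rho}{dt}=\sum_{e\in\mathsf E}\alpha_e\big(U_e\rho U_e^\dagger-\rho\big)+\sum_{e\in\mathsf E}\beta_e\big(\mathcal T_e(\rho)-\rho\big),
\end{equation}
where $U_e$ swaps the two registers of $e$. This is a Lindblad equation whose jump operators are the swaps and the Kraus operators of the tests. Without the second sum it is the consensus equation of \cite{SDPJ}. Let $\Phi_t$ map the input $\rho(0)$ to $\rho(t)$. Put $B_x=\sum_{e\ni x}\beta_e$, and let $\Bm$ and $\bar B$ be the maximum and the mean of these numbers.

\begin{remark}\label{r:prob}
Equation \eqref{e:me} describes swaps and tests triggered by independent Poisson clocks. The heights $h(t)$ form a classical process with $\sum_xh_x=n$, and $\rho(t)$ is block diagonal in them. All Kraus operators commute with $\Pi_\lambda$. Hence the probability of finding heights $h$ and type $\lambda$ at time $t$ is the same as if $\lambda$ had been measured at time $0$. Probabilities below refer to this joint law. Given $\lambda$ and the past, the state is supported on the type-$\lambda$ part $\mathcal M(h,\lambda)$ of $\bigotimes_x\Lambda^{h_x}$. The nodes themselves never measure $\lambda$.
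\end{remark}

\subsection{Objectives}
Let $\lambda$ be a partition of $n$. Let $h$ be an arrangement of its column heights on the nodes, padded with zeros, and let $W_h$ embed $V_\lambda$ as the Cartan component of $\bigotimes_x\Lambda^{h_x}$. Define
$$
\mathscr S(\rho)=\sum_\lambda\ \operatorname*{average}_{h}\ W_h\rho_\lambda W_h^\dagger ,
$$
where the average is over all such arrangements. This is unitary Schur sampling with its output spread over the network. The first objective is $\Phi_t\to\mathscr S$.

For the second objective, let $\bar\rho$ be the average of the initial reduced states. Let $p_1\ge\dots\ge p_q$ be its eigenvalues and $v_1,\dots,v_q$ its eigenvectors. Fix $1\le k<q$ with $\delta=p_k-p_{k+1}>0$. The target is the unit vector $\varphi=v_1\wedge\dots\wedge v_k\in\Lambda^k$, which represents the leading $k$-dimensional eigenspace. For $k=1$ it is the principal eigenvector.

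\begin{definition}
(i) At time $t$, select a node of height $k$, if there is one, by any fixed rule that depends only on the heights. The network fidelity $F(t)$ is the probability that a node is selected and its state passes the projection onto $\varphi$.

(ii) The centralized optimum for the input $\rho$ is
$$
F^*=\sup_{\mathcal C}\ \min_{u\in U(q),\,\pi}\ \big\langle u\varphi\big|\,\mathcal C\big(u^{\otimes n}U_\pi\,\rho\,U_\pi^\dagger u^{\dagger\otimes n}\big)\big|u\varphi\big\rangle ,
$$
where $\mathcal C$ ranges over all channels from $\mathcal H^{\otimes n}$ to $\Lambda^k$.
\end{definition}
The competing channel may thus be designed for $\rho$, knowing everything except the basis and the labels of the nodes. For comparison, swaps alone give fidelity $p_1$ when $k=1$.

\section{Defects and Convergence}\label{s:conv}
\subsection{The Defect Operators}
For nodes $x\ne y$, let $S_{xy}$ be the observable $s$ of \eqref{e:pieri}, and let
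$$
T_{xy}=\sum_m\Gamma_x(A_m)\Gamma_y(A_m),\qquad D_{xy}=\min(h_x,h_y)-T_{xy}.
$$
Here $\Gamma_x$ acts on node $x$, and the heights are read as operators.

\begin{lemma}\label{l:pair}
(i) On the $s$-th summand of \eqref{e:pieri}, $D_{xy}=s(a-b+s+1)$. Hence $0\le D_{xy}\le qS_{xy}$.

(ii) For every $j$, a test with outcome $(a,b,s)$ lowers $\min(j,h_x)+\min(j,h_y)$ by an amount in $[0,s]$. The amount is $s$ if $j\in\{a,b\}$.
\end{lemma}

The heights define the diagram $\mu$ of (R4). Its distance from the conserved type $\lambda$ is measured by the \emph{defects}
$$
K_j=\mu_{\le j}-\lambda_{\le j}=\sum_x\min(j,h_x)-\lambda_{\le j},\qquad 0\le j\le q .
$$
We have $K_0=K_q=0$, and by Lemma \ref{l:pair} no defect ever increases. The number of nodes of height $j$ is
\begin{equation}\label{e:N}
N_j=\mu_j-\mu_{j+1}=g_j+2K_j-K_{j-1}-K_{j+1},\qquad 1\le j<q .
\end{equation}

\begin{lemma}\label{l:key}
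Suppose $\mathcal M(h,\lambda)\ne0$. Then all $K_j\ge0$, and the following hold on $\mathcal M(h,\lambda)$.

(i) For every node $x$, $\ \sum_{y\ne x}D_{xy}\ge K_{h_x}$.

(ii) If $h_x=k$ and $K_k=0$, the other $n-1$ nodes together have type $\lambda-\epsilon_{[k]}$.
\end{lemma}
Part (i) says that each node of height $j$ can detect the whole defect $K_j$. Part (ii) says that once $K_k=0$, each node of height $k$ holds the output of $\mathcal C_{\lambda,[k]}$, even if other defects remain.

\begin{definition}
The network is settled if all $K_j=0$, that is, if $\mu=\lambda$. Level $k$ is resolved if $K_k=0$ and $N_k\ge g_k/2$. A node $x$ is active if $K_{h_x}>0$.
\end{definition}
By \eqref{e:N}, a resolved level stays resolved. In a settled network all levels are resolved.

\begin{lemma}\label{l:count}
If level $k$ is not resolved, at least $(g_k+1)/2$ nodes are active.
\end{lemma}
Lemmas \ref{l:pair}--\ref{l:count} are proved in Appendix A.

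\subsection{The Limit}
Let $w_e=\alpha_e+\beta_e/2$. Move two tokens by stirring with the rates $w$, and stop them at rate $\beta_e$ while they occupy the two ends of $e$. Let $t_{\rm meet}$ be the largest mean stopping time over all starting positions. It depends only on the weighted graph.

\begin{theorem}\label{t:limit}
For every connected graph, every $q$ and every input,
$$
\PP(\text{not settled at time }t)\le n^2e^{-t/t_{\rm meet}} .
$$
Moreover, in the diamond norm,
$$
\|\mathscr P_*\circ\Phi_t-\mathscr S\|_\diamond\le4n\,e^{-t/(2t_{\rm meet})},\qquad \lim_{t\to\infty}\Phi_t=\mathscr S .
$$
\end{theorem}
Here $\mathscr P_*$ acts on $\mathcal F^{\otimes n}$ and only randomizes the order of the columns. The proof is in Appendix B.

\subsection{Convergence Speed}
The meeting time is at least of order $n/\bar B$. Convergence is much faster when the rows of $\lambda$ are well separated. Let $g_{\min}$ be the minimum of $g_k$ over all $k$ with $\lambda_{k+1}>0$, and let $g_{\min}=n$ if there is no such $k$.

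\begin{theorem}\label{t:speed}
Let the input be arbitrary, and let $1\le k<q$.

(i) Suppose that $\Bm\le1/\tau(\alpha)$, or that $\mathsf G$ is complete and all $\beta_e$ are equal. Then
$$
\PP(\text{level $k$ not resolved at time }t\mid\lambda)\le3n\exp\Big(-\frac{\bar B\,(g_k+1)\,t}{560\,q^2n}\Big).
$$
(ii) For arbitrary rates,
$$
\PP(\text{not settled at time }t\mid\lambda)\le3qn\exp\Big(-\frac{\bar B\,(g_{\min}+1)\,t}{10\,q^2n\,(1+\tau(w)\Bm)}\Big).
$$
(iii) Suppose that, in place of \eqref{e:me}, each round tests all pairs of a fresh uniformly random maximum matching of the nodes. Then
$$
\PP(\text{level $k$ not resolved after $\ell$ rounds}\mid\lambda)\le n\exp\Big(-\frac{(g_k+1)\,\ell}{8q^2n}\Big).
$$
\end{theorem}
The proof is in Appendix C. Suppose $g_k$ is of order $\delta n$. On a regular graph with equal test rates and $\Bm=1/\tau(\alpha)$, part (i) resolves level $k$ in time $O(q^2\delta^{-1}\gamma(\alpha)^{-1}\log^2n)$. This is within a factor $q^2\delta^{-1}\log n$ of the usual bound $O(\gamma(\alpha)^{-1}\log n)$ for classical averaging. For qubits there is only one gap, so part (ii) gives the same order with no swaps at all and no tuning, with $\gamma(\beta)$ in place of $\gamma(\alpha)$.

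\subsection{Discussions}
\subsubsection{Why Columns?}
In classical voting with $q$ candidates, let each node keep a set of candidates, and let two nodes replace their sets by the union and the intersection \cite{SSG}. The sets become nested. They are then the columns of the sorted histogram of votes, and the surviving singletons name the winner. The space $\Lambda^k$ is the basis-independent version of a $k$-element set. The Cartan component expresses that the sets are nested, and the type $\lambda$ plays the part of the histogram.

\subsubsection{Sharpness}
By (R2) and (R4), the operator $\sum_{x<y}D_{xy}$ equals $\frac12(C(\mu)-C(\lambda))$ on $\mathcal M(h,\lambda)$. For qubits this is $K_1(g_1+K_1+1)$, and $D_{xy}=2S_{xy}$. On the complete graph with $\beta_e=1/(n-1)$, the defect $K_1$ is therefore a pure death chain with mean absorption time
$$
\sum_{K=1}^{\lambda_2}\frac{2(n-1)}{K(g_1+K+1)} .
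$$
This is asymptotic to $2\delta^{-1}\ln n$ if $g_1/n\to\delta\in(0,1)$, and it is of order $n$ if $g_1=0$. In this case Theorem \ref{t:speed}(i) is sharp up to a constant, and Theorem \ref{t:limit} up to a logarithm.

\section{Quantum Majority}\label{s:maj}
\subsection{From Columns to Eigenvectors}
Let $\rho$ be any input, and write $\kappa=\kappa_k$. For a type with $P(\lambda)=\tr\rho_\lambda>0$, let $\hat\rho_\lambda=\rho_\lambda/P(\lambda)$ and define
$$
G_m=\Gamma(A_m)-n\tr(\bar\rho A_m),\qquad \eta_\lambda=\sum_m\tr(\hat\rho_\lambda G_m^2),\qquad f(\lambda,I)=\langle\varphi|\mathcal C_{\lambda,I}(\hat\rho_\lambda)|\varphi\rangle .
$$
Thus $\sum_\lambda P(\lambda)\eta_\lambda$ is the total variance of the collective observables $\Gamma(A_m)$ in the input. Call $\lambda$ \emph{good} if $16\kappa\eta_\lambda\le n^2\delta^2$.

\begin{lemma}\label{l:acc}
Every $\lambda$ satisfies $\sum_i(\lambda_i-np_i)^2\le\eta_\lambda$. If $\lambda$ is good, then
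$$
g_k\ge\frac34n\delta,\qquad 1-f(\lambda,[k])\le\frac{16\,\kappa\eta_\lambda}{9\,n^2\delta^2}\le\frac19 .
$$
If also $n\delta\ge4\kappa$, then $f(\lambda,I)\le1/4$ for all $I\ne[k]$.
\end{lemma}

\begin{theorem}\label{t:opt}
Let the input be a product state $\rho_1\otimes\dots\otimes\rho_n$ with $\delta=p_k-p_{k+1}>0$. Put $\varepsilon_n=\sqrt2\,q^2\exp\big(-n\delta^2/(32\kappa q^2)\big)$.

(i) On every connected graph,
$$
\lim_{t\to\infty}F(t)\ge F^*-\varepsilon_n\qquad\text{and}\qquad \lim_{t\to\infty}F(t)\ge1-\frac{16\kappa q}{n\delta^2}.
$$
(ii) Under the hypothesis of Theorem \ref{t:speed}(i), put $\varepsilon=\varepsilon_n+3n\exp\big(-\bar B\delta t/(750q^2)\big)$. With probability at least $1-\varepsilon$, at least $3n\delta/8$ nodes have height $k$ at time $t$. Moreover,
$$
F(t)\ge F^*-3\sqrt\varepsilon .
$$
(iii) The conclusions of (ii) also hold after $\ell$ rounds of random matchings, with $\varepsilon=\varepsilon_n+n\exp(-\delta\ell/(11q^2))$. For qubits they hold for arbitrary rates, with $\varepsilon=\varepsilon_n+6n\exp\big(-\bar B\delta t/(54(1+\tau(w)\Bm))\big)$.
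\end{theorem}
Lemma \ref{l:acc} and Theorem \ref{t:opt} are proved in Appendix D.

\begin{remark}
For identical noisy copies and $k=1$, the channel $\mathcal C_{\lambda,[1]}$ and its optimality go back to \cite{CEM} for qubits and to \cite{Li} for general $q$. The reduction of covariant channels to the $\mathcal C_{\lambda,I}$ is standard, see \cite{MT}. What is new in Theorem \ref{t:opt} is that bounded-memory nodes realize this channel by pairwise interactions, in polylogarithmic time on well-connected graphs.
\end{remark}

\begin{remark}
For product inputs, Lemma \ref{l:acc} and \eqref{e:var} below give $\EE\sum_i(\lambda_i/n-p_i)^2\le q/n$, the bound proved in \cite{OW} for identical copies. So in a settled network the fraction of nodes of height at least $i$ estimates $p_i$.
\end{remark}

\subsection{Serving Every Node}
In the limit only $\lambda_1-\lambda_2$ nodes have height one. More copies can be obtained at some cost in fidelity. Let each node first apply the universal $1\to L$ cloner \cite{Wer} to its input and keep the clones in $L$ registers. Run \eqref{e:me} on any connected graph on these $nL$ registers. Each node outputs one of its registers of height one, and fails if it has none.

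\begin{corollary}\label{c:all}
Let the input be a product state with $\delta=p_1-p_2>0$, and let $L\ge4(q+1)\ln n/(3\delta)$. In the limit $t\to\infty$, every node outputs $v_1$ with fidelity at least
$$
1-\frac{16q^2(q+1)^2}{n\delta^2}-\frac1n ,
$$
where a failure counts as fidelity zero.
\end{corollary}
The proof is in Appendix E. We do not claim that this constant is optimal.

\subsection{Example}
Take three qubits on a path, each in the state $\frac34|v_1\rangle\langle v_1|+\frac14|v_2\rangle\langle v_2|$. This input is symmetric, so swaps alone leave it unchanged and give fidelity $3/4$. Under \eqref{e:me}, the type is $(3,0)$ with probability $5/8$. All three nodes then keep height one, each with fidelity $17/20$. The type is $(2,1)$ with probability $3/8$. The heights are then $2,1,0$ in some order, and the node of height one has fidelity $3/4$. Hence $F(t)\to13/16$.

\section{Conclusions}\label{s:end}
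Adding the column test to the swap master equation turns symmetrization into Schur sampling on every connected graph, with a memory per node that does not depend on $n$. For product inputs with a spectral gap, the network then matches a central processor at extracting leading eigenspaces, up to an exponentially small loss.

Two restrictions remain. For $q>2$ on general graphs, the bound in terms of a single gap needs slow tests, and we do not know whether this is necessary. The memory and the gap-dependent time bounds also grow with $q$. It would be interesting to know whether columns of bounded height suffice for approximate purification in high dimension.

\section*{Appendices}
\subsection*{Appendix A. Proofs of Lemmas \ref{l:pair}, \ref{l:key} and \ref{l:count}}
{\it Lemma \ref{l:pair}.} (i) Apply \eqref{e:t} with $k=b$, with the diagram $\epsilon_{[a+s]}+\epsilon_{[b-s]}$, and with $I=[b-s]\cup\{a+1,\dots,a+s\}$. This gives
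$$
T_{xy}=(b-s)-\binom{b-s}2-as-\binom s2+\binom b2=b-s(a-b+s+1).
$$
If $s\ge1$, then $b\ge1$ and $a+s\le q$, so $a-b+s+1\le q$.

(ii) The amount is $[\min(j,b)-\min(j,b-s)]-[\min(j,a+s)-\min(j,a)]$. Both brackets lie in $[0,s]$, and the first is at least the second by concavity of $\min(j,\cdot)$. For $j\in\{a,b\}$ they equal $s$ and $0$. \hfill$\square$

\medskip\noindent{\it Lemma \ref{l:key}.} Let $A$ be a projector of rank $j$. By (R1), the largest eigenvalue of $\Gamma(A)$ is $\sum_x\min(j,h_x)$ on $\bigotimes_x\Lambda^{h_x}$, and it is $\lambda_{\le j}$ on the subrepresentation $V_\lambda$. Hence $K_j\ge0$.

Let $h_x=k$, and decompose the other $n-1$ nodes into irreducible representations $V_\nu$. By (R3), only $\nu=\lambda-\epsilon_I$ with $|I|=k$ contributes to $\mathcal M(h,\lambda)$. On this part, $\sum_{y\ne x}T_{xy}=t(\lambda,I)\le\lambda_{\le k}-k$ by \eqref{e:t} and \eqref{e:tmax}. Also $\sum_{y\ne x}\min(k,h_y)=\mu_{\le k}-k$. Subtracting proves (i).

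The first paragraph, applied to the other nodes, gives $\nu_{\le k}\le\mu_{\le k}-k$. If $K_k=0$, this reads $\lambda_{\le k}-|I\cap[k]|\le\lambda_{\le k}-k$. So $I=[k]$, which proves (ii). \hfill$\square$

\medskip\noindent{\it Lemma \ref{l:count}.} Let $i<k<j$ be the indices closest to $k$ with $K_i=K_j=0$. Since $\mu_l-\lambda_l=K_l-K_{l-1}$,
$$
\mu_{i+1}=\lambda_{i+1}+K_{i+1}\ge\lambda_k+K_{i+1},\qquad \mu_j=\lambda_j-K_{j-1}\le\lambda_{k+1}-K_{j-1}.
$$
So the number $\mu_{i+1}-\mu_j$ of nodes with height strictly between $i$ and $j$ is at least $g_k+K_{i+1}+K_{j-1}$. If $K_k>0$, all these nodes are active, and there are at least $g_k+2$ of them. If $K_k=0$, all are active except the $N_k<g_k/2$ nodes of height $k$. Then more than $g_k/2$ nodes are active. \hfill$\square$

\subsection*{Appendix B. Proof of Theorem \ref{t:limit}}
We first derive an equation for $u_{xy}(t)=\tr\rho(t)D_{xy}\ge0$. Put
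$$
r_e(t)=\beta_e\tr\rho(t)S_e,\qquad r_x=\sum_{e\ni x}r_e ,
$$
and set $\beta_{xy}=0$ if $\{x,y\}$ is not an edge.

Let $e=\{x,x'\}$ and $y\notin e$. The operator $T_{xy}+T_{x'y}$ commutes with the Kraus operators of $\mathcal T_e$, so the adjoint map $\mathcal T_e^\dagger$ fixes it. By step 3 of the test, $\mathcal T_e^\dagger(D_{xy})=\mathcal T_e^\dagger(D_{x'y})$. Lemma \ref{l:pair}(ii) with $j=h_y$ now gives
$$
0\le\tfrac12(D_{xy}+D_{x'y})-\mathcal T_e^\dagger(D_{xy})\le\tfrac12S_e .
$$
The output of a test lies in the Cartan component, so $\mathcal T_e^\dagger(D_e)=0$. Summing over the edges,
\begin{equation}\label{e:u}
\dot u_{xy}=-(L_2(w)u)_{xy}-\beta_{xy}u_{xy}-\sigma_{xy},\qquad 0\le\sigma_{xy}\le\tfrac12(r_x+r_y).
\end{equation}
This holds for every state that is block diagonal in the heights.

Let $M=L_2(w)+\operatorname{diag}(\beta_{xy})$. The matrix $e^{-tM}$ is symmetric with nonnegative entries, and $M^{-1}\mathbf 1$ is the vector of mean stopping times. So $\|M^{-1}\|_2\le\|M^{-1}\|_\infty=t_{\rm meet}$. Initially all heights are one, and $u_{xy}(0)\le2$. By \eqref{e:u},
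$$
\sum_{x<y}u_{xy}(t)\le2\,\mathbf 1^Te^{-tM}\mathbf 1\le n^2e^{-t/t_{\rm meet}} .
$$
Let $Q$ project onto the sum of the spaces $\mathcal M(h,\lambda)$ with $\mu=\lambda$. If $\mu\ne\lambda$, some node is active by Lemma \ref{l:count}, and so $\sum_{x<y}D_{xy}\ge1$ on $\mathcal M(h,\lambda)$ by Lemma \ref{l:key}. Thus $I-Q\le\sum_{x<y}D_{xy}$, which proves the first claim.

For the second claim, let the input be entangled with a reference system. The formula for $\mathscr S$ defines a channel on all states of total height $n$. Since each $\rho(t)_\lambda$ is constant, $\mathscr S(\rho(t))=\mathscr S(\rho(0))$. By (R4), the operator $X=Q\rho(t)Q$ has the form $\sum_hW_hX_hW_h^\dagger$. A permutation maps $W_h$ to the embedding for the permuted heights, up to a phase. Hence $\mathscr P_*(X)=\mathscr S(X)$, and \eqref{e:gentle} gives
$$
\|\mathscr P_*(\rho(t))-\mathscr S(\rho(0))\|_1\le2\|\rho(t)-X\|_1\le4n\,e^{-t/(2t_{\rm meet})} .
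$$

Finally, on a settled state every test has outcome $s=0$ by (R4), and it acts as a swap applied with probability $1/2$. The further evolution of $X$ is therefore the swap dynamics with rates $w$. It converges to $\mathscr P_*(X)$, because the random walk on permutations generated by a connected graph converges to the uniform law. Letting $t\to\infty$ gives $\Phi_t\to\mathscr S$. \hfill$\square$

\subsection*{Appendix C. Proof of Theorem \ref{t:speed}}
We condition on $\lambda$ throughout and divide time into windows. At the start of a window we also condition on the past, so that the state $\rho$ is supported on one space $\mathcal M(h,\lambda)$.

\medskip\noindent{\it A one-window estimate.} Label the contents of the registers by their positions at the start of the window, and follow each of them through the swaps until its first test. Suppose the schedule of swaps and tests is independent of the past and of the outcomes. Suppose also that, for every pair $x\ne y$, the first test of $x$ lies in the window and is also the first test of $y$ with probability at least $\theta$. Let
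$$
Z=\prod_{j=1}^q(K_j+1)^{1/q}\in[1,n],
$$
and let $Z'$ be its value at the end of the window.

\medskip\noindent{\it Claim.} If level $k$ is not resolved at the start, then $\EE Z'\le\big(1-\theta(g_k+1)/(8q^2)\big)Z$.

\medskip
Let $X_j\in[0,K_j]$ be the decrease of $K_j$ during the window. Fix a schedule in which $x$ and $y$ have a common first test. All earlier tests act on other registers, so the outcome $s$ of this test has mean $\tr\rho S_{xy}$. If $h_x=j$ or $h_y=j$, the test lowers $K_j$ by $s$, and no test raises $K_j$. By Lemmas \ref{l:pair} and \ref{l:key},
$$
\EE X_j\ge\frac\theta2\sum_{x:\,h_x=j}\ \sum_{y\ne x}\tr\rho S_{xy}\ge\frac{\theta N_jK_j}{2q}.
$$
The inequality of arithmetic and geometric means gives
$$
\frac{\EE Z'}Z\le1-\frac1q\sum_j\frac{\EE X_j}{K_j+1}\le1-\frac\theta{4q^2}\sum_{j:\,K_j>0}N_j .
$$
The last sum counts the active nodes, so Lemma \ref{l:count} proves the claim.

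A resolved level stays resolved. Iterating the claim for $Z$ times the indicator of being unresolved, we obtain
\begin{equation}\label{e:iter}
\PP(\text{level $k$ not resolved after $\ell$ windows})\le n\exp\big(-\ell\theta(g_k+1)/(8q^2)\big).
\end{equation}

\noindent(iii) A uniformly random maximum matching contains a given pair with probability at least $1/n$. Take $\theta=1/n$ in \eqref{e:iter}.

\medskip\noindent(i) Take windows of length $2/\Bm$. Let $e(t)$ be the pair of positions of $x$ and $y$ under the swap clocks alone. Given these clocks, tests touch $x$ or $y$ at total rate at most $2\Bm$, and they touch both at rate $\beta_{e(t)}$. For $t\ge1/\Bm$ we have $\EE\beta_{e(t)}\ge\bar B/(2n)$. Under the first hypothesis this follows from \eqref{e:mix} and $\sum_e\beta_e=n\bar B/2$. Under the second, $\beta_{e(t)}=\bar B/(n-1)$. The probability of a common first test is therefore at least
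$$
\frac{\bar B}{2n}\int_{1/\Bm}^{2/\Bm}e^{-2\Bm t}\,dt=\frac{e^{-2}-e^{-4}}4\cdot\frac{\bar B}{n\Bm}\ge\frac{\bar B}{35\,n\Bm}=:\theta .
$$
Apply \eqref{e:iter} with $\ell=\lfloor t\Bm/2\rfloor$. Rounding down costs a factor of at most $e<3$.

\medskip\noindent(ii) Take windows of length $t_1=\tau(w)+1/\Bm$, and measure time from the start of the window. Let $K=\sum_jK_j>0$ at the start, and let $R(t)=\int_0^t\sum_er_e$ be the expected number of boxes moved by time $t$. By Lemma \ref{l:pair}(ii), the expected decrease of $K$ during the window is at least $R(t_1)$.

Let $j$ be the smallest index at which $K_j$ is maximal. Then $K_j\ge K/q$. Since $K_j>0$, we have $\lambda_{j+1}>0$, and \eqref{e:N} gives $N_j\ge g_j+1\ge g_{\min}+1$. By Lemma \ref{l:key},
$$
\Delta:=\sum_{x<y}u_{xy}(0)\ge\tfrac12N_jK_j\ge\frac{(g_{\min}+1)K}{2q}.
$$

Regard $\beta$ as a function on pairs, and put $\phi^t=e^{-tL_2(w)}\beta$. Under stirring, the tokens other than $x$ occupy all the other nodes. So $\sum_{y\ne x}\phi^t_{xy}$ is the mean of $B_z$ over the position $z$ of the token $x$, and it is at most $\Bm$. Lemma \ref{l:pair}(i) gives $\beta_eu_e\le qr_e$. Together with the bound on $\sigma$ in \eqref{e:u}, this shows that at any time
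$$
\sum_{x<y}\phi^t_{xy}\,(\beta_{xy}u_{xy}+\sigma_{xy})\le(q+1)\Bm\sum_er_e .
$$
For $t\ge\tau(w)$, \eqref{e:mix} gives $\phi^t_{xy}\ge\bar B/(2n)$. Duhamel's formula for \eqref{e:u} then yields
$$
q\dot R(t)\ge\sum_e\beta_eu_e(t)\ge\frac{\bar B\Delta}{2n}-(q+1)\Bm R(t).
$$
Integrate over $[\tau(w),t_1]$ and use that $R$ is nondecreasing. This gives $(2q+1)R(t_1)\ge\bar B\Delta/(2n\Bm)$. Since $2(2q+1)\le5q$,
$$
R(t_1)\ge\frac{\bar B\,(g_{\min}+1)}{10\,q^2n\Bm}\,K .
$$
So each window reduces $\EE K$ by at least this fraction. Initially $K\le qn$, and $K\ge1$ until the network is settled. Taking $\lfloor t/t_1\rfloor$ windows proves (ii). \hfill$\square$

\subsection*{Appendix D. Proofs of Lemma \ref{l:acc} and Theorem \ref{t:opt}}
{\it Lemma \ref{l:acc}.} Because $\lambda$ is non-increasing, $C(\lambda)\ge\sum_i\lambda_i^2$. By (R1) and (R2),
$$
\eta_\lambda=C(\lambda)-2n\tr\big(\hat\rho_\lambda\Gamma(\bar\rho)\big)+n^2\sum_ip_i^2\ge\sum_i(\lambda_i-np_i)^2 .
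$$
Let $\lambda$ be good. We have $\kappa\ge\max(2,k)$. By the Cauchy--Schwarz inequality, $g_k$ is within $n\delta/4$ of $n\delta$, and any sum of $k$ of the $\lambda_i$ is within $n\delta/4$ of the corresponding sum of the $np_i$. In particular $g_k\ge3n\delta/4$.

Embed $V_\lambda$ in $\Lambda^k\otimes V_{\lambda-\epsilon_I}$, and let $\Gamma_1$ be the action on the first factor. By \eqref{e:t}, the operator $\sum_m\Gamma_1(A_m)\Gamma(A_m)$ acts on $V_\lambda$ as the scalar $y_I=t(\lambda,I)+\kappa$. Hence for $\psi\in V_\lambda$,
$$
\big(y_I-n\Gamma_1(\bar\rho)\big)\psi=\sum_m\Gamma_1(A_m)G_m\psi .
$$
Since $\sum_m\Gamma_1(A_m)^2=\kappa$, the squared norm of the right side is at most $\kappa\sum_m\|G_m\psi\|^2$. Averaging over $\hat\rho_\lambda$,
\begin{equation}\label{e:eig}
\tr\Big[\mathcal C_{\lambda,I}(\hat\rho_\lambda)\big(y_I-n\Gamma_1(\bar\rho)\big)^2\Big]\le\kappa\eta_\lambda .
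\end{equation}
On $\Lambda^k$, the operator $\Gamma_1(\bar\rho)$ has the eigenvector $\varphi$ with eigenvalue $p_{\le k}$. Its other eigenvalues are at most $p_{\le k}-\delta$.

For $I=[k]$, \eqref{e:tmax} gives $y_I\ge\lambda_{\le k}\ge np_{\le k}-n\delta/4$. So $y_I-n\Gamma_1(\bar\rho)\ge3n\delta/4$ on $\varphi^\perp$, and \eqref{e:eig} gives the bound on $1-f(\lambda,[k])$.

For $I\ne[k]$ and $n\delta\ge4\kappa$, \eqref{e:tmax} gives
$$
y_I\le\lambda_{\le k-1}+\lambda_{k+1}+\kappa\le np_{\le k}-n\delta/2 .
$$
So \eqref{e:eig} gives $f(\lambda,I)(n\delta/2)^2\le\kappa\eta_\lambda\le n^2\delta^2/16$. \hfill$\square$

\medskip\noindent{\it Theorem \ref{t:opt}.} We proceed in four steps.

\medskip\noindent{\it Step 1: most types are good.} In a product state, $G_m$ is distributed as a sum of $n$ independent centered variables. Therefore
\begin{equation}\label{e:var}
\sum_\lambda P(\lambda)\eta_\lambda\le\sum_x\sum_m\tr(\rho_xA_m^2)=nq .
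\end{equation}
Each variable ranges over an interval of length at most $\sqrt2$. Hoeffding's lemma gives $\tr\rho e^{zG_m}\le e^{nz^2/4}$ for real $z$. Averaging over a centered Gaussian $z$ of variance $1/n$ gives $\tr\rho e^{G_m^2/(2n)}\le\sqrt2$. By Jensen's inequality,
$$
\sum_\lambda P(\lambda)\exp\big(\tr(\hat\rho_\lambda G_m^2)/(2n)\big)\le\sqrt2 .
$$
If $\lambda$ is not good, then $\tr(\hat\rho_\lambda G_m^2)>n^2\delta^2/(16\kappa q^2)$ for some $m$. Markov's inequality and a union bound give $\PP(\lambda\text{ not good})\le\varepsilon_n$.

\medskip\noindent{\it Step 2: the centralized optimum.} Put $F_0=\sum_{\lambda\text{ good}}P(\lambda)f(\lambda,[k])$. We show that
\begin{equation}\label{e:Fstar}
F^*\le F_0+\varepsilon_n .
\end{equation}
If $n\delta<4\kappa$, then $\varepsilon_n>1$ and there is nothing to prove. Assume $n\delta\ge4\kappa$.

The minimum over $(u,\pi)$ is at most the average. The average is the fidelity on $\rho$ of a $U(q)$-covariant channel $\mathcal C$ with $\mathcal C=\mathcal C\circ\mathscr P_*$. Such a channel has the form $\mathcal C(\rho)=\sum_\lambda\mathcal C_\lambda(\rho_\lambda)$, with covariant channels $\mathcal C_\lambda$ from $V_\lambda$ to $\Lambda^k$.

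The Choi operator of $\mathcal C_\lambda$ commutes with $U(q)$ on $\Lambda^k\otimes V_\lambda^*=\bigoplus_IV_{\lambda-\epsilon_I}^*$. This sum has no multiplicities by (R3), so the Choi operator is a nonnegative combination of the projectors onto the summands. The projector with index $I$ is proportional to the Choi operator of $\mathcal C_{\lambda,I}$. Hence $\mathcal C_\lambda$ is a convex combination of the $\mathcal C_{\lambda,I}$, and
$$
F^*\le\sum_\lambda P(\lambda)\max_If(\lambda,I).
$$
For good $\lambda$ the maximum is attained at $I=[k]$, by Lemma \ref{l:acc}. Step 1 now gives \eqref{e:Fstar}.

\medskip\noindent{\it Step 3: the network.} Let $Q'$ project onto the sum of the spaces $\mathcal M(h,\lambda)$ for which $\lambda$ is good and level $k$ is resolved. On each of them $N_k\ge3n\delta/8>0$. Let $\zeta$ be the probability that $\lambda$ is good and level $k$ is not resolved at time $t$. Then $\tr\rho(t)(I-Q')\le\varepsilon_n+\zeta$. Put $X=Q'\rho(t)Q'$.

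Fix $h$ and a node $x$ of height $k$. By Lemma \ref{l:key}(ii), on the type-$\lambda$ part of the range of $Q'$ the other nodes have type $\lambda-\epsilon_{[k]}$. Different $\lambda$ thus give orthogonal states of the other nodes. Tracing them out removes all coherences between types and applies $\mathcal C_{\lambda,[k]}$ within each type. Summing over $h$, the selected node has the unnormalized state $\sum_\lambda\mathcal C_{\lambda,[k]}(X_\lambda)$, whatever the selection rule is.

The projector $Q'$ commutes with $U(q)$, so
$$
\rho_\lambda=\rho(t)_\lambda=X_\lambda+\big((I-Q')\rho(t)(I-Q')\big)_\lambda .
$$
The traces of the last term sum to $\zeta$ over good $\lambda$. Hence the fidelity obtained from $X$ is at least $F_0-\zeta$. By \eqref{e:gentle} and \eqref{e:Fstar},
$$
F(t)\ge F^*-(\varepsilon_n+\zeta)-2\sqrt{\varepsilon_n+\zeta}.
$$
Now bound $\zeta$ by the relevant part of Theorem \ref{t:speed}, using $g_k\ge3n\delta/4$. This proves (ii) and (iii) when $\varepsilon\le1$, and they are trivial otherwise.

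\medskip\noindent{\it Step 4: the limit.} By Theorem \ref{t:limit} and Lemma \ref{l:key}(ii),
$$
\lim_{t\to\infty}F(t)=\sum_{\lambda:\,g_k\ge1}P(\lambda)f(\lambda,[k])\ge F_0 .
$$
The first bound in (i) follows from \eqref{e:Fstar}. A type that is not good has $16\kappa\eta_\lambda/(n^2\delta^2)>1$. With Lemma \ref{l:acc} this gives, for any input,
\begin{equation}\label{e:F0}
1-F_0\le\frac{16\kappa}{n^2\delta^2}\sum_\lambda P(\lambda)\eta_\lambda .
\end{equation}
The second bound follows from \eqref{e:var}. \hfill$\square$

\subsection*{Appendix E. Proof of Corollary \ref{c:all}}
Each clone of $\rho_x$ has the reduced state $c\rho_x+(1-c)I/q$, where $c=(L+q)/(L(q+1))\ge1/(q+1)$ \cite{Wer}. The average over the $nL$ registers therefore has the principal eigenvector $v_1$ and a gap $\delta'\ge\delta/(q+1)$. Different nodes are independent. Within a node, the square of a sum of $L$ commuting observables is at most $L$ times the sum of their squares. Hence $\sum_\lambda P(\lambda)\eta_\lambda\le nL^2q$. Apply \eqref{e:F0} to the $nL$ registers with $k=1$ and $\kappa=q$. This gives $1-F_0\le16q^2/(n\delta'^2)$.

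In the limit state, given $\lambda$, the $g_1$ registers of height one are placed uniformly at random. For every placement, each of them has fidelity $f(\lambda,[1])$. For good $\lambda$ we have $g_1\ge3nL\delta'/4$. A given node then receives none of them with probability at most $(1-3\delta'/4)^L\le1/n$. Its fidelity is at least $F_0-1/n$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{DV} M. Draief and M. Vojnovi\'c, Convergence speed of binary interval consensus, {\it SIAM J. Control Optim.} 50 (2012).
\bibitem{SSG} S. Salehkaleybar, A. Sharif-Nassab and S. J. Golestani, Distributed voting/ranking with optimal number of states per node, {\it IEEE Trans. Signal Inf. Process. Netw.} 1 (2015).
\bibitem{MST} L. Mazzarella, A. Sarlette and F. Ticozzi, Consensus for quantum networks: from symmetry to gossip iterations, arXiv:1303.4077.
\bibitem{SDPJ} G. Shi, D. Dong, I. R. Petersen and K. H. Johansson, Reaching a quantum consensus: master equations that generate symmetrization and synchronization, arXiv:1403.6387.
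\bibitem{CLR} P. Caputo, T. M. Liggett and T. Richthammer, Proof of Aldous' spectral gap conjecture, {\it J. Amer. Math. Soc.} 23 (2010).
\bibitem{Jaf} S. Jafarizadeh, Optimizing the convergence rate of the continuous time quantum consensus, arXiv:1509.05823.
\bibitem{Tic} F. Ticozzi, Symmetrizing quantum dynamics beyond gossip-type algorithms, arXiv:1509.01621.
\bibitem{Nov} J. Novotn\'y et al., Consensus and information redistribution in quantum networks, arXiv:2610.36391.
\bibitem{KW} M. Keyl and R. F. Werner, Estimating the spectrum of a density operator, {\it Phys. Rev. A} 64 (2001), 052311.
\bibitem{OW} R. O'Donnell and J. Wright, Efficient quantum tomography, {\it Proc. STOC} (2016).
\bibitem{CEM} J. I. Cirac, A. K. Ekert and C. Macchiavello, Optimal purification of single qubits, {\it Phys. Rev. Lett.} 82 (1999), 4344.
\bibitem{Li} Z. Li, H. Fu, T. Isogawa et al., Optimal quantum purity amplification, arXiv:2409.18167.
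\bibitem{Buh} H. Buhrman, N. Linden, L. Man\v{c}inska, A. Montanaro and M. Ozols, Quantum majority vote, arXiv:2211.11729.
\bibitem{MT} L. Man\v{c}inska and E. Theil, Classification and implementation of unitary-equivariant and permutation-invariant quantum channels, arXiv:2510.08154.
\bibitem{BCH} D. Bacon, I. L. Chuang and A. W. Harrow, Efficient quantum circuits for Schur and Clebsch--Gordan transforms, {\it Phys. Rev. Lett.} 97 (2006), 170502.
\bibitem{BHPM} S. Brahmachari, A. Hulse, H. D. Pfister and I. Marvian, Optimal qubit purification and unitary Schur sampling via random SWAP tests, arXiv:2508.05046.
\bibitem{GW} R. Goodman and N. R. Wallach, {\it Symmetry, Representations, and Invariants}, Springer, 2009.
\bibitem{Wilde} M. M. Wilde, {\it Quantum Information Theory}, 2nd ed., Cambridge University Press, 2017, Section 9.4.
\bibitem{Wer} R. F. Werner, Optimal cloning of pure states, {\it Phys. Rev. A} 58 (1998), 1827.
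\end{thebibliography}
\end{document}
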